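\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\xb}{\bar x}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Logarithmic-Time Queries on the Epsilon-Subdifferential of Polyhedral
Functions with Arbitrary Real Data in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex polyhedral function of size $N$ in any fixed number of variables can be
preprocessed deterministically in $O(N^{1+\delta})$ time and space, for any
$\delta>0$, so that the function and its conjugate are evaluated, and
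$s\in\partial_\epsilon f(x)$ is decided, in $O(\log N)$ worst-case time. The
evaluation time is optimal. The support function of $\partial_\epsilon f(x)$ is
evaluated in $O(\log^2N)$ time. The bounds hold for arbitrary real data, with no
dependence on precision or conditioning. They also give exact nearest neighbor
search in logarithmic time and in space almost linear in the size of the Voronoi
diagram. The main tool is a new form of Carath\'eodory's theorem.
\end{abstract}

\section{Introduction}
The $\epsilon$-subdifferential collects the slopes of the affine minorants of a
convex function that are exact up to $\epsilon$ at a given point. It underlies
bundle methods~\cite{HL93}, and computing it exactly is one of the tasks of
computational convex analysis~\cite{Luc10}.

For a univariate convex piecewise linear-quadratic (PLQ) function with $n$ pieces,
Bajaj, Hare and Lucet~\cite{BHL17} computed $\partial_\epsilon f(x)$ in $O(n)$
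time. Kumar and Lucet~\cite{KL18} lowered the cost to $O(\log n)$, stored the whole
graph of $\partial_\epsilon f$ in linear space with logarithmic access time, and
named two variables as the next step. Current work on exact transforms still
concentrates on two variables~\cite{KL26}. The underlying question is whether
dichotomic search survives in higher dimension. Can a convex function of $d$
variables be stored in about the space needed to write it down, and then be queried
in logarithmic time?

The difficulty is already present for polyhedral functions, where evaluation is ray
shooting in a convex polyhedron. Let $N$ be the size of the subdivision. Linear
space and $O(\log N)$ time suffice for $d=2$~\cite{Kir83}, and $O(N\log N)$ space
and $O(\log^2N)$ time suffice for $d=3$~\cite{GT98}. For $d\ge4$ and $n$ affine
pieces, the known structures take roughly $n^{\lceil d/2\rceil}$ space for
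logarithmic time, or roughly $n^{1-1/\lceil d/2\rceil}$ time for near-linear
space~\cite{Cla88,MS93}. These guarantees do not improve when $N=O(n)$. The
higher-dimensional Dobkin--Kirkpatrick hierarchy of Barba and
Langerman~\cite{BL15} has the same exponent in its space bound. Approximate queries
can be answered with hierarchies of balls of the Hilbert metric~\cite{AFM17,AM26},
whose volume growth is linear in $N$~\cite{VW18}, but the depth of such a hierarchy
grows with the precision required.

We answer the question positively for polyhedral functions in every fixed
dimension. After $O(N^{1+\delta})$ preprocessing, our first algorithm evaluates $f$
and $f^*$ and tests membership in $\gph\partial_\epsilon f$ in $O(\log N)$ time,
with $\epsilon$ given in the query (Theorem~\ref{t:main}). Our second algorithm
evaluates the support function of $\partial_\epsilon f(x)$ in $O(\log^2N)$ time.
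Both are exact and deterministic, and their cost does not depend on the numbers in
the input.

Both rest on a geometric statement (Theorem~\ref{t:lists}). Given $n$ points, we
attach $O(1)$ simplices to every point $q$ of their convex hull, and $O(n^\theta)$
simplices to every simplex $\sigma$, where $\theta>0$ is arbitrary and all
simplices are spanned by the given points. Whenever $q\in\sigma$, the two lists
share a simplex that contains $q$.

Section~\ref{s:prel} fixes the notation and recalls four facts.
Sections~\ref{s:gph} and~\ref{s:pt} present the two algorithms, and
Section~\ref{s:lists} constructs the lists. Section~\ref{s:ext} treats some PLQ
functions, and Section~\ref{s:conc} states what remains open.

\section{Preliminaries and Notations}\label{s:prel}
The dimension $d$ is fixed. We count arithmetic operations and comparisons on real
numbers (the real RAM model). A \emph{sign test} asks for the sign of an affine
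function of the query.

Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, convex and polyhedral, with conjugate
$f^*$. For $x\in\dom f$ and $\epsilon\ge0$,
\[
\partial_\epsilon f(x)=\{s: f(y)\ge f(x)+\langle s,y-x\rangle-\epsilon
\text{ for all }y\},
\]
and $\partial_\epsilon f(x)$ is empty for other $x$.

\begin{fact}[{\cite[Chapter XI]{HL93}}]\label{f:eps}
We have $s\in\partial_\epsilon f(x)$ if and only if
$f(x)+f^*(s)-\langle s,x\rangle\le\epsilon$. For $x\in\dom f$ and $\epsilon>0$,
\[
\sup_{s\in\partial_\epsilon f(x)}\langle s,w\rangle
=\inf_{t>0}\frac{f(x+tw)-f(x)+\epsilon}{t}.
\]
\end{fact}

By restricting to the affine hull of $\dom f$ and factoring out lines, we may
assume that $\epi f$ has nonempty interior and contains no line. Put $D=d+2$, and
let $K\subset\R^D$ be the closed cone generated by $\{(x,y,1):y\ge f(x)\}$. It is
pointed and full-dimensional. The input is the face lattice of $K$ with its extreme
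rays and facet normals. The \emph{size} $N$ of $f$ is the number of flags (maximal
chains of faces) of $K$. It is proportional to the number of faces when $K$ is
simple or has simplicial facets, and to the number of pieces when $d=1$.

For a pointed polyhedral cone $C$ containing a given vector $e\ne0$, write
\[
g_C(q)=\inf\{y\in\R: q+ye\in C\}\in\R\cup\{+\infty\}.
\]
With $K^*=\{\ell:\ell\ge0\text{ on }K\}$ we have
\begin{equation}\label{e:g}
f(x)=g_K(x,0,1)\ \text{ for }e=(0,1,0),\qquad
f^*(s)=g_{K^*}(-s,1,0)\ \text{ for }e=(0,0,1).
\end{equation}
Barycentric subdivision writes each of $K$ and $K^*$, in $O(N)$ time, as a union of
$N$ cones with $D$ generators each.

\begin{fact}[\cite{DL76}]\label{f:loc}
An arrangement of $n$ hyperplanes in $\R^D$ can be preprocessed in $n^{O(1)}$ time
so that the face containing a point is found by sign tests in $O(\log n)$ time.
\end{fact}

A hyperplane \emph{crosses} a set that has points strictly on both sides of it.

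\begin{fact}[\cite{Mat92}]\label{f:part}
Given $m$ points in $\R^k$, $k\ge2$, and $r\le m$, one can partition them in time
$m\,r^{O(1)}$ into $O(r)$ groups of $O(m/r)$ points, and enclose each group in a
polytope with $O(1)$ vertices, so that every hyperplane crosses $O(r^{1-1/k})$ of
the polytopes.
\end{fact}

The polytopes are the simplices of~\cite{Mat92} clipped to a bounding box. Repeated
points are allowed, since strict crossings persist under symbolic perturbation.

\begin{fact}[\cite{BL87}]\label{f:box}
Every finite set $X\subset\R^k$ has a subset $X'$, of size bounded in terms of $k$
only, such that each point of $X$ lies in the axis-parallel box spanned by two
points of $X'$.
\end{fact}

\section{Computing $\gph\partial_\epsilon f$}\label{s:gph}
By Fact~\ref{f:eps} and~\eqref{e:g}, structures that evaluate $g_K$ and $g_{K^*}$
represent $\gph\partial_\epsilon f$ for all $\epsilon$ at once. We build them from
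the following theorem, proved in Section~\ref{s:lists}. A \emph{$V$-cone} is a cone
generated by linearly independent vectors of $V$.

\begin{theorem}\label{t:lists}
Fix $D$ and $\theta>0$. Let $V$ be a set of $n$ vectors that generate a pointed
cone in $\R^D$. In time $n^{O(1)}$ one can assign a list $A(q)$ of $O(1)$
$V$-cones to every point $q$, and a list $B(\sigma)$ of $O(n^\theta)$ $V$-cones to
every $V$-cone $\sigma$, so that
\[
q\in\sigma\quad\Longrightarrow\quad
q\in\Delta\ \text{ for some }\Delta\in A(q)\cap B(\sigma).
\]
The list $A(q)$ depends only on which $V$-cones contain $q$.
\end{theorem}

\begin{example}
Let $D=3$ and let $V$ represent the vertices of a convex polygon. Triangulate the
polygon by halving arcs recursively. Take for $A(q)$ a triangle containing $q$, and
for $B(\sigma)$ the triangles that meet $\sigma$. A triangle meets $\sigma$ only if
its arc contains a vertex of $\sigma$, so $|B(\sigma)|=O(\log n)$.
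\end{example}

Our data structure is a tree. Fix $e\in K\setminus\{0\}$, and add $e$ as a
generator to each of the $N$ cones covering $K$. Scale $e$ and all generators to
lie in one affine hyperplane that misses the origin. Put $\gamma=1/(4D)$, and let
$\theta\le\gamma$ and $r=\lceil N^a\rceil$, where the small constants $\theta$ and
$a$ are chosen later.

Each node holds a set $S$ of $m\ge1$ of the cones, and the root holds all of them.
Each node also has an \emph{inner cone} $H$ with $e\in H\subset K$. If $m\le r$,
the node is a leaf and $H$ is the convex cone generated by all members of $S$.
Otherwise we proceed in three steps.

\emph{Groups.} Apply Fact~\ref{f:part} to the $Dm$ original generators of the
members of $S$, counted with repetition. Call the vertices of the polytope of a
group its \emph{corners}. Let $H$ be generated by $e$ and one point of each group.

\emph{Rounds.} At first all groups are alive. A member of $S$ is alive as long as
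the groups of its $D$ generators are. We run $T=\lceil r^{1-3\gamma}\rceil$ rounds.
In each round, apply Theorem~\ref{t:lists} to the set $V$ formed by $e$ and the
corners of the living groups. By Carath\'eodory's theorem, a living $\sigma\in S$
is covered by $O(1)$ $V$-cones, and we let $B(\sigma)$ be the union of their lists.
Call $\Delta$ \emph{heavy} if it belongs to $B(\sigma)$ for more than
$mr^{-\gamma}$ living $\sigma$. There are $O(r^{2\gamma})$ heavy cones. For each
generator other than $e$ of each heavy cone, kill a group that had this corner and
was alive at the start of the round. In total $O(r^{1-\gamma})$ groups die, and
hence $O(mr^{-\gamma})$ members of $S$.

\emph{Children.} A round is \emph{good} for a point $z$ if none of its heavy cones
contains $z$. By Lemma~\ref{l:good} below, we can select $O(1)$ rounds so that one
of them is good for each $z\notin H$. For every selected round and every $\Delta$
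that is listed but not heavy in it, create a child holding the cones $\sigma$ that
list $\Delta$ in this round. One more child holds the dead members of $S$, if there
are any. The \emph{children of $z\notin H$} are this last child and the children
indexed by $A(z)$ in the first selected round that is good for $z$.

Every child holds $O(mr^{-\gamma})$ cones, every cone goes to $O(r^\theta)$
children, and every $z\notin H$ has $O(1)$ children. Theorem~\ref{t:lists} gives
\begin{equation}\label{e:child}
\sigma\in S,\ z\in\sigma\setminus H\quad\Longrightarrow\quad
\sigma\text{ is held by a child of }z.
\end{equation}

\begin{lemma}\label{l:good}
One can select $O(1)$ rounds, in time $r^{O(1)}$, so that every $z\notin H$ has a
good round among them.
\end{lemma}
\begin{proof}
Let $z\notin H$, and take a linear form $h$ that is positive on $H\setminus\{0\}$
and negative at $z$. A heavy cone containing $z$ has a generator with $h<0$, which
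is not $e$. The group killed for this generator also has a point in $H$, so its
polytope is crossed by $\{h=0\}$. There are $O(r^{1-4\gamma})$ such groups, and
each dies once. Hence the fraction of rounds that are not good for $z$ is
$O(r^{-\gamma})$.

Points fall into $r^{O(1)}$ classes according to their membership in $H$ and in the
heavy cones. By averaging, some round is good for all but a fraction
$O(r^{-\gamma})$ of the classes outside $H$ not yet served. So $O(1)$ greedy
choices serve them all.
\end{proof}

To evaluate $g_K(q)$ at a node, we consider the point $z=q+ye$, where $y$ is
infinitesimally smaller than $g_H(q)$, or arbitrarily large if $g_H(q)=+\infty$.
Thus $z\notin H$. The children of $z$, and a linear formula for $g_H(q)$, are
determined by the position of the line $q+\R e$ relative to the $r^{O(1)}$
hyperplanes that define $H$ and the $V$-cones. This position is given by the signs
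of $h(q)$ for the defining forms with $h(e)=0$, and of $h(q)/h(e)-h'(q)/h'(e)$ for
pairs of the other forms. We tabulate the answers with Fact~\ref{f:loc} and obtain
Algorithm~\ref{a:eval}.

\begin{algorithm}
\caption{Evaluating $g_K(q)$, starting at the root}\label{a:eval}
\begin{algorithmic}[1]
\Function{eval}{node, $q$}
\State Locate $q$ in the table of the node; $y=g_H(q)$
\For{each child of $z$}\Comment{none at a leaf}
\State $y=\min(y,\textsc{eval}(\text{child},q))$
\EndFor
\State \textbf{return} $y$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:eval}
For every $\delta\in(0,1)$ the tree can be built in $O(N^{1+\delta})$ time and
space. Algorithm~\ref{a:eval} returns $g_K(q)$ in $O(\log N)$ time and branches
only on sign tests. If the value is finite, a linear form $h\le g_K$ with
$h(q)=g_K(q)$ is obtained within the same bound.
\end{proposition}
\begin{proof}
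Since $H\subset K$ at every node, the output is at least $g_K(q)$. We claim that
the output at a node is at most $g_\sigma(q)$ for every $\sigma\in S$. This is
clear if $g_H(q)\le g_\sigma(q)$, which always holds at a leaf. Otherwise
$z\in\sigma\setminus H$ because $e\in\sigma$, and the claim follows
from~\eqref{e:child} by induction. The cones at the root cover $K$, so the output
is $g_K(q)$.

For large $N$, sizes shrink by a factor $r^{\gamma/2}$ at each level, so the depth
is at most $2/(a\gamma)$. A query therefore visits $O(1)$ nodes, at a cost of
$O(\log r)$ each. The sum of $m$ over all nodes is $O(N^{1+2\theta/\gamma})$, and a
node is built in time $m\,r^{c}$ with $c$ independent of $a$. Choose
$\theta=\gamma\delta/4$ and then $a=\delta/(2c)$.

For the last claim, run the algorithm symbolically at
$q+\eta o+(\eta^2,\dots,\eta^{D+1})$, with $o\in\operatorname{int}K$ and $\eta>0$
infinitesimal. The linear formula returned agrees with $g_K$ on an open set having
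$q$ in its closure. It minorizes $g_K$ by convexity. It is exact at $q$ because a
polyhedral function is continuous on its domain.
\end{proof}

\begin{theorem}\label{t:main}
Fix $d$ and $\delta>0$. A proper convex polyhedral function $f$ of size $N$ on
$\R^d$ can be preprocessed deterministically in $O(N^{1+\delta})$ time and space so
that, for any $x$, $s$ and $\epsilon\ge0$, each of the following takes $O(\log N)$
worst-case time:
\begin{enumerate}
\item[(i)] computing $f(x)$ and, if it is finite, an element of $\partial f(x)$;
\item[(ii)] computing $f^*(s)$ and, if it is finite, an element of $\partial f^*(s)$;
\item[(iii)] deciding whether $(x,s)\in\gph\partial_\epsilon f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:eval} to $K$ and to $K^*$, and use~\eqref{e:g} and
Fact~\ref{f:eps}.
\end{proof}

The time in (i) and (ii) is optimal in the decision tree model already for $d=1$,
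where the answer identifies one of $\Theta(N)$ intervals.

\begin{example}
For sites $p_1,\dots,p_n\in\R^d$, let $f(x)=\max_i(2\langle p_i,x\rangle-\|p_i\|^2)$.
Its pieces are the Voronoi cells, and the form returned by
Proposition~\ref{p:eval} is that of a cell containing $x$. So exact nearest
neighbor queries take $O(\log N)$ time and $O(N^{1+\delta})$ space, where $N$ is
the size of the Voronoi diagram.
\end{example}

\section{Computing $\partial_\epsilon f(\xb)$}\label{s:pt}
In one variable the set $\partial_\epsilon f(\xb)$ is described by its two
endpoints. In $d$ variables we describe it by its support function. Given
$\xb\in\dom f$ and a direction $w$, take $e=(0,1,0)$ and put
\[
\psi(\lambda)=g_K(w+\lambda\xb,0,\lambda)-\lambda(f(\xb)-\epsilon),\qquad\lambda\ge0.
\]
For $\lambda=1/t$ this is the quotient in Fact~\ref{f:eps}. We minimize $\psi$ by
Megiddo's parametric search~\cite{Meg79}.

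\begin{proposition}
After the preprocessing of Theorem~\ref{t:main}, the value
$\sup\{\langle s,w\rangle:s\in\partial_\epsilon f(\xb)\}$ is computed in
$O(\log^2N)$ time for any $\xb\in\dom f$, $w\in\R^d$ and $\epsilon>0$.
\end{proposition}
\begin{proof}
The function $\psi$ is convex and polyhedral, and it stays finite to the right of
any point where it is finite. It is bounded below because
$\partial f(\xb)\ne\emptyset$. So the required value is $\min\psi$. Let $\lambda^*$
be the least minimizer, with $\lambda^*=+\infty$ if $\psi\equiv+\infty$. Then
$\lambda^*\le\lambda$ exactly when $\psi$ is finite and has nonnegative slope just
to the right of $\lambda$. One symbolic evaluation decides this.

First test whether $\lambda^*=0$. If not, simulate Algorithm~\ref{a:eval} just to
the left of $\lambda^*$. Each of its $O(\log N)$ sign tests is affine in $\lambda$,
and is resolved by comparing its root with $\lambda^*$. The algorithm follows the
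same path throughout the final open interval, so $\psi$ is affine or $+\infty$
there. Hence $\lambda^*$ is the right endpoint of this interval.
\end{proof}

\section{Computing the lists}\label{s:lists}
We now prove Theorem~\ref{t:lists}. Let $P$ be the cone generated by $V$. We divide
the incidences $q\in\sigma$ into blocks, and find for each block one basis in which
$q$ is surrounded by a coordinate box inside $P$ (Lemma~\ref{l:enclose}). We then
make this property hold on a subcone of $\sigma$ with few generators
(Lemma~\ref{l:anchor}), and cut $\Delta$ out by comparing ratios of coordinates.

\subsection{Splitting a block}
Classify the nonzero points by the $V$-cones that contain them, and take one
representative of each class. Let $\Omega$ be the set of \emph{entries}
$\omega=(q,\sigma)$, where $q$ is a representative and $\sigma\ni q$ is a $V$-cone.
Then $|\Omega|=n^{O(1)}$. Entries with the same $q$ form a \emph{row}, and entries
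with the same $\sigma$ form a \emph{column}. A \emph{block} is a subset of
$\Omega$. A function on a block may be \emph{constant}, \emph{row-constant} or
\emph{column-constant}.

A \emph{split} is a partition of a block in which each row meets $O(1)$ parts and
each column meets $O(n^{\theta'})$ parts. After a split we continue separately in
each part. We shall reach, in a number $J$ of successive splits that depends only
on $D$, blocks on which a constant $V$-cone $\Delta$ contains $q$. The lists $A(q)$
and $B(\sigma)$ then consist of the cones of the final blocks that meet the row or
the column, together with $\{0\}$. Taking $\theta'=\theta/J$ gives the theorem.

A case distinction with boundedly many outcomes is a split, so we always assume
that its outcome is the same throughout the block. Each statement below is meant to
hold after a number of splits bounded in terms of $D$. The letter $C$ and the
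symbols $\lesssim$ and $\approx$ refer to positive factors depending only on $D$.

First replace $\sigma$ by its face that has $q$ in its relative interior. The
smallest face of $P$ containing $q$ is then both row-constant and column-constant,
so we may split by it and work in its span. Thus we assume $q\in\operatorname{int}P$.
Let $L=P^*$. Inequalities that involve $\ell$ are asserted for all $\ell\in L$ and
all entries of the current block.

The first tool is the device behind range trees of large degree~\cite{BM80}.

\begin{lemma}[Bisection]\label{l:bis}
If the real function $\alpha$ is row-constant and $\beta$ is column-constant, we
may assume that a constant $c$ lies weakly between $\alpha$ and $\beta$.
\end{lemma}
\begin{proof}
Sort the distinct values of $\alpha$ and $\beta$ together, and write their ranks in
base $\lceil n^{\theta'}\rceil+1$, with $O(1)$ digits. If $\alpha=\beta$, label the
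entry by this value. Otherwise let the ranks first differ in digit $i$. Label the
entry by the first $i$ digits of the rank of $\alpha$ and by the sign of
$\beta-\alpha$. A row sees $O(1)$ labels, and a column sees $O(n^{\theta'})$. Take
for $c$ the largest value with the given prefix if $\beta>\alpha$, and the smallest
if $\beta<\alpha$.
\end{proof}

Suppose that a row-constant point and a column-constant point lie in a constant
affine subspace $Y$ of positive dimension. Bisect a coordinate that is not constant
on $Y$. The segment joining the two points then meets a constant subspace of $Y$ of
smaller dimension. We call this a \emph{rounding step}. It preserves membership in
any convex set, even one that varies with the entry.

The second tool orders functions by their growth along a column. A \emph{probe} of
a bounded list of positive functions splits the block. On each part it provides a
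total order $\succeq$ of the list and two column-constant maps
$\omega\mapsto\omega^\pm$. The entries $\omega^\pm$ lie in the column of $\omega$
in the block that was split, and $\mu\succeq\nu$ implies
\begin{equation}\label{e:speed}
\frac\mu\nu(\omega^-)\le\frac\mu\nu(\omega)\le\frac\mu\nu(\omega^+).
\end{equation}

\begin{lemma}\label{l:probe}
Probes exist. In a construction with boundedly many steps, whose list only grows,
we may assume that the order given by each probe extends the previous order.
\end{lemma}
\begin{proof}
In each column, apply Fact~\ref{f:box} to the vectors of all ratios $\mu/\nu$. We
obtain boundedly many pairs $(\omega^-,\omega^+)$ such that each entry has all its
ratios between those of one pair. Split by the index of this pair and by the order
of the numbers $\mu(\omega^+)/\mu(\omega^-)$, breaking ties arbitrarily. This is a
probe.

For the second claim we run several copies of the construction. When a copy asks
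for a probe, replace it by one suspended copy for each order of its list that
extends its previous order. Each new copy waits for its own order. When all copies
are suspended, probe the union of their lists. By induction, every order of the
union agrees with the order awaited by some copy. Resume that copy. Splits made by
other copies do no harm, since whatever holds on a block holds on its parts. The
copies form a tree of bounded depth and degree. So one of them finishes after
boundedly many probes, and it has seen only consistent orders.
\end{proof}

From now on $\mu\succeq\nu$, read ``$\mu$ is \emph{faster} than $\nu$'', means
that~\eqref{e:speed} holds in all later probes. This relation is transitive and
ignores column-constant factors, and Lemma~\ref{l:probe} lets us compare any two
functions. Each use of $\omega^\pm$ refers to a fresh probe, so everything
established earlier also holds at $\omega^\pm$.

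\subsection{Enclosing the generators}
A \emph{box} $Z=\{\sum y_ke_k:|y_k|\le\rho_k\}$ has a constant basis $(e_k)$ and
positive row-constant \emph{sides} $\rho_k$. Write $\ell_k=\ell(e_k)$ and
$\|\ell\|_Z=\sum\rho_k|\ell_k|$. For a vector or a set $y$, the notation
$y\lesssim Z$ means that $y$ lies in $CZ$. We use three observations.
\begin{enumerate}
\item[(B)] \emph{Basis.} Given boundedly many spanning vectors $\mu_iu_i$, with
$u_i$ constant and $\mu_i\ge0$ row-constant, a basis of maximal determinant among
them defines a box that contains them all. This is Cramer's rule.
\item[(X)] \emph{Exchange.} Let $\varphi\ne0$ be a constant form with
$\rho_j|\varphi_j|\lesssim\rho_k|\varphi_k|$ for all $j$. Replace the $k$th
coordinate function by $\varphi/\varphi_k$, and keep the other coordinate functions
and all sides. The new box $Z'$ satisfies $Z\lesssim Z'\lesssim Z$.
\item[(E)] \emph{Essential terms.} In an ordered sum of boundedly many nonnegative
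functions of $\ell$, call a term \emph{essential} if for some $\ell\in L$ it
exceeds the sum of the later terms. The whole sum is $\lesssim$ the tail that
starts at the first essential term. At a witness $\ell$ for that term, the whole
sum is $\lesssim$ the term itself.
\end{enumerate}

Consider a sum $p=\sum_{h=1}^Gx_h$ with $G\le D$, where $x_h=t_hv_h$, the functions
$t_h$ are positive, and the vectors $v_h\in P$ are column-constant. A box $Z$
\emph{controls} $p$ if $p(\omega)-p(\omega')\lesssim Z$ for any two entries of a
row. In that case
\[
\Phi(\ell)=\ell(p)+\|\ell\|_Z
\]
varies by at most a factor $C$ along a row.

Let $Z$ control $p$, and let $t_1$ be the fastest of the $t_h$. Divide the
coordinates into three sets. The set $I_s$ consists of slow coordinates, with
$t_1\succeq\rho_k$. The sets $I_m$ and $I_f$ consist of coordinates with
$\rho_k\succeq t_1$. Here $I_m$, which is empty at first, holds those known to be
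\emph{masked}, meaning that $|x_{hk}|\lesssim\rho_k$ for all $h$. For positive
functions $b=(b_k)_{k\in I_m}$ put
\[
\Phi_b(\ell)=\ell(p)+\sum_{k\in I_s}\rho_k|\ell_k|+\sum_{k\in I_m}b_k|\ell_k|.
\]
Call $b$ a \emph{budget} if it is row-constant and $|x_{hk}|\lesssim b_k$ for all
$h$ and all $k\in I_m$. For a budget and two entries of a row,
\begin{equation}\label{e:row}
|\ell(p(\omega'))-\ell(p(\omega))|\lesssim
\sum_{k\in I_s\cup I_f}\rho_k|\ell_k|+\sum_{k\in I_m}b_k|\ell_k|.
\end{equation}

\begin{lemma}\label{l:mask}
Given a budget $b$, we may assume one of the following:
\begin{enumerate}
\item[(i)] $\rho_k|\ell_k|\lesssim\Phi_b(\ell)$ for all $k\in I_f$;
\item[(ii)] an exchange {\rm(X)} makes some coordinate $k\in I_f$ masked.
\end{enumerate}
\end{lemma}
\begin{proof}
List the terms $\rho_k|\ell_k|$, $k\in I_f$, from fastest to slowest, followed by
$\Phi_b$. If no term of $I_f$ is essential, then (i) holds.

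Suppose that the term $k$ is essential. For each $j\in I_m$ with
$b_j\succeq\rho_k$, put $\beta=(b_j/\rho_k)(\omega^-)$. Since $\rho_k\succeq t_h$,
\[
\frac{|x_{hj}|}{\rho_k}(\omega)\le\frac{|x_{hj}|}{\rho_k}(\omega^-)
\lesssim\beta\le\frac{b_j}{\rho_k}(\omega).
\]
Bisect $\beta$ and $b_j/\rho_k$, and lower $b_j$ to $c\rho_k$. Then $b$ is still a
budget, the term $k$ is still essential, and $\rho_k\succeq b_j$ for all $j\in I_m$.
Now let $k$ denote the first essential term of the new sum. The relations
$\rho_k\succeq b_j$ remain true.

Let $\Gamma(\ell)$ be the tail that starts at this term, divided by $\rho_k$. It is
convex in $\ell$. By (E) and~\eqref{e:row}, it varies by at most a factor $C$ along
a row. Since $\rho_k$ is faster than every weight in the tail,
$\Gamma_\omega\le\Gamma_{\omega^-}$.

At each entry, a scaled witness gives $\varphi\in L$ with $\varphi_k=\pm1$ and
$\Gamma(\varphi)\le2$. We may assume that the sign is constant. The value of
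$\varphi$ at a fixed entry of the row is row-constant, and its value at $\omega^-$
is column-constant. Both satisfy $\Gamma_\omega\lesssim1$. A rounding step gives a
new $\varphi\in L$ with $\Gamma(\varphi)\lesssim1$ in a smaller constant subspace.
After fewer than $D$ such steps, $\varphi$ is constant.

The bound $\Gamma(\varphi)\lesssim1$ and (E) give
$0\le\varphi(x_h)\le\varphi(p)\lesssim\rho_k$. They also give
$\rho_j|\varphi_j|\lesssim\rho_k$ for $j\notin I_m$, and
$b_j|\varphi_j|\lesssim\rho_k$ for $j\in I_m$. Set the components of $\varphi$ in
$I_m$ to zero. As $|x_{hj}|\lesssim b_j$, we still have
$|\varphi(x_h)|\lesssim\rho_k$. Now (X) applies and yields (ii).
\end{proof}

\begin{lemma}\label{l:enclose}
If $Z$ controls $p$, we may assume that there is a box $\Pi$ with $Z\lesssim\Pi$,
with $x_h\lesssim\Pi$ for all $h$, and with $\|\ell\|_\Pi\lesssim\Phi(\ell)$.
\end{lemma}
\begin{proof}
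It suffices to find such a box that encloses $Z$ and $x_1$. That box controls
$p-x_1$, and induction on $G$ finishes the proof. Whenever Lemma~\ref{l:mask} has
outcome (ii) below, we move $k$ to $I_m$ and start again. This happens at most $D$
times, so we assume that the outcome is always (i).

For $k\in I_m$ put $\kappa_k=(\rho_k/t_1)(\omega^-)$. These functions are
column-constant, and $\rho_k\succeq t_1\succeq t_h$ gives
\begin{equation}\label{e:kappa}
|x_{hk}|\lesssim\kappa_kt_1\le\rho_k.
\end{equation}
We shall raise the $\kappa_k$ from time to time, keeping both properties. Put
$\Psi=\Phi_{\kappa t_1}$. Then $\Psi\le\Phi$, and
\begin{equation}\label{e:col}
(\Psi/t_1)_{\omega^+}\le(\Psi/t_1)_\omega .
\end{equation}

\emph{Claim.} Let $y\ne0$ be a column-constant vector with
$t_1|\ell(y)|\lesssim\Psi(\ell)$. Let $y_i$ be its first nonzero coordinate, and
put $m=t_1|y_i|$. Then we may assume that a constant vector $u$ satisfies
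$u_1=\dots=u_{i-1}=0$, $u_i=1$ and $m|\ell(u)|\lesssim\Psi(\ell)$.

The vector $\xi=y/y_i$ has these properties except that it is not constant. We make
it constant by rounding steps. Given the current $\xi$, the column-constant point
$\xi(\omega^+)$ satisfies the required inequality by~\eqref{e:col}. It remains to
supply a row-constant point.

Let $E$ be the current block, and let $\hat\omega$ maximize $m$ over the row of
$\omega$ in $E$. Write $\hat m=m(\hat\omega)$. The functions
$\beta_k=\kappa_kt_1/m$ are column-constant. Suppose that some $\beta_k$ not yet
made constant satisfies $\beta_k<\rho_k/\hat m$. Bisect these two functions, raise
$\kappa_k$ so that $\beta_k=c$, and repeat with a new $E$. This
preserves~\eqref{e:kappa}, because $cm\le\rho_km/\hat m\le\rho_k$, and it occurs at
most $D$ times.

When it no longer occurs, put $b_k=\beta_k\hat m$ if $\beta_k$ has been made
constant, and $b_k=\rho_k$ otherwise. Then $b_k\ge\kappa_kt_1$ on all of $E$, so
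$b$ is a budget on $E$. On the current part of $E$ we also have
$(m/\hat m)b_k\le\kappa_kt_1$. Apply Lemma~\ref{l:mask} to $b$. By outcome (i) at
$\omega$ and by~\eqref{e:row},
\[
\hat m\,|\ell(\xi(\hat\omega))|\lesssim\Psi_{\hat\omega}(\ell)
\le\Phi_{b,\hat\omega}(\ell)\lesssim\Phi_{b,\omega}(\ell).
\]
Multiplying by $m/\hat m\le1$ gives
$m|\ell(\xi(\hat\omega))|\lesssim\Psi_\omega(\ell)$. So $\xi(\hat\omega)$ is the
row-constant point we need, and the claim is proved.

Apply the claim to $y=v_1$, then to $y-y_iu$, and so on. The hypothesis persists
and the first nonzero coordinate advances. We obtain $x_1=\sum_j\pm m_ju^j$ with at
most $D$ terms, where $u^j$ is constant and $m_j|\ell(u^j)|\lesssim\Phi(\ell)$.
Since $\Phi$ varies by at most a factor $C$ along a row, the same bound holds for
the row maximum $\hat m_j$ of $m_j$. Apply (B) to the vectors $\hat m_ju^j$ and
$\rho_ke_k$.
\end{proof}

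\subsection{Anchoring the box}
Let $u$ be a constant vector and $\mu\ge0$ a function. The pair $(u,\mu)$ is
\emph{anchored} if some column-constant $a\in\sigma$ satisfies
\[
|\ell(u)|\lesssim\ell(a)\qquad\text{and}\qquad Cq-\mu a\in\sigma.
\]
A box is anchored if each $(e_k,\rho_k)$ is, say by $a_k$. If $Z$ is anchored and
$\mu u\lesssim Z$, then $(u,\mu)$ is anchored by $\sum|u_k|a_k$. In particular,
every box $Z'\lesssim Z$ is anchored.

\begin{lemma}\label{l:anchor}
We may assume that $q\lesssim Z_0$ for an anchored box $Z_0$.
\end{lemma}
\begin{proof}
We maintain a sum $p=\sum_{h\le G}t_hv_h$ and an anchored box $Z_0$ such that
$v_h\in\sigma$, $q-p\in\sigma$ and $q-p\lesssim Z_0$. At first $p=q$, the $v_h$
generate $\sigma$, and $Z_0$ has very small constant sides. It is anchored by a
large multiple of $\sum v_h\in\operatorname{int}P$, since $q$ is in the relative
interior of $\sigma$. We show how to lower $G$. The lemma follows when $G=0$.

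We use an auxiliary anchored box $Z$ that controls $p$, starting from $Z=Z_0$.
Order the sides of $Z_0$ from fastest to slowest, and give \emph{rank} $i$ to the
constant multiples of the $i$th side. Give rank $D+1$ to a row-constant function
that is $\approx\psi(p)$, where $\psi$ is a constant form with all $\psi(v_h)\ge0$.
Every side of $Z$ carries a rank. Each pass through the three steps below either
lowers $G$ or raises the rank of one side, so boundedly many passes suffice.

\emph{Step 1: an enclosing box with ranked sides.} Take $\Pi$ from
Lemma~\ref{l:enclose}, with basis $(e'_j)$ and coordinate functions $\varphi_j$,
signed so that $\varphi_j(p)\ge0$. Intersect the cone of the $v_h$ with the orthant
$\{\varphi_j\ge0\text{ for all }j\}$. The intersection has boundedly many extreme
rays, and $p$ is a positive combination of at most $G$ of them. Take these as the
new $v_h$. Ranks remain valid, and now $\varphi_j(v_h)\ge0$.

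Let $\zeta_j=\max_k\rho_k|\varphi_j(e_k)|$, a constant multiple of a side of $Z$.
Along a row, $\varphi_j(p)$ varies by at most $C\zeta_j$. If
$\varphi_j(p)\le2C\zeta_j$, put $\pi_j=\zeta_j$. Otherwise let $\pi_j$ be the value
of $\varphi_j(p)$ at a fixed entry of the row, which has rank $D+1$. In both cases
$\pi_j\approx\zeta_j+\varphi_j(p)$. Replace the sides of $\Pi$ by the $\pi_j$. The
conclusions of Lemma~\ref{l:enclose} still hold, and every $\pi_j$ has a rank.

\emph{Step 2: a test for anchoring.} Order the terms $t_h\ell(v_h)$ and
$\rho_k|\ell_k|$ of $\Phi$ from the fastest weight to the slowest. Let $\lambda$ be
the weight ($t_h$ or $\rho_k$) of the first essential term. Then
\begin{equation}\label{e:test}
\mu\succeq\lambda\ \text{ and }\ \mu|\ell(u)|\lesssim\Phi(\ell)
\quad\Longrightarrow\quad(u,\mu)\text{ is anchored}.
\end{equation}
Indeed, by (E) and the anchoring of $Z$, we have
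$\Phi(\ell)\lesssim\sum\nu_i\ell(a_i)$, where $\lambda\succeq\nu_i$, the
$a_i\in\sigma$ are column-constant, and $Cq-\nu_ia_i\in\sigma$. Take
$a=\sum(\nu_i/\mu)(\omega^+)\,a_i$. The hypothesis at $\omega^+$ gives
$|\ell(u)|\lesssim\ell(a)$, and~\eqref{e:speed} gives $Cq-\mu a\in\sigma$.

Call coordinate $i$ of $x_h$ \emph{settled} if $\varphi_i(x_h)\lesssim\mu_i$ for a
row-constant $\mu_i$ such that $(e'_i,\mu_i)$ is anchored. If all coordinates of
some $x_h$ are settled, then (B) gives an anchored box enclosing $Z_0$ and $x_h$. We
then remove $x_h$ from $p$, which lowers $G$.

There are two ways to settle a coordinate. If $\pi_i\succeq\lambda$,
then~\eqref{e:test} applies with $\mu_i=\pi_i$. For the second way, let $\psi$ be a
constant form, and let $\tau$ be row-constant with $\tau\approx\mu$ for some
$\mu\succeq\lambda$. Suppose that
\begin{equation}\label{e:tie}
0<\psi(x_h)\lesssim\tau\qquad\text{and}\qquad
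\frac{\varphi_i(v_h)}{\psi(v_h)}\le C\,\frac{\pi_i}{\tau}.
\end{equation}
Bisecting the two sides of the last inequality gives
$\varphi_i(x_h)\lesssim c\tau\lesssim\pi_i$. So coordinate $i$ is settled
by~\eqref{e:test}, or trivially if $c=0$.

\emph{Step 3: progress.} The first essential term is $|\ell(y)|$, with $y=x_h$ or
$y=\rho_ke_k$. Its witness satisfies
$0<\|\ell\|_\Pi\lesssim\Phi(\ell)\lesssim|\ell(y)|$. Since also $y\lesssim\Pi$,
there is an index $j$ with $|\varphi_j(y)|\approx\pi_j$.

If $y=x_h$, take $\psi=\varphi_j$ and $\tau=\pi_j$. If $y=\rho_ke_k$ and $\rho_k$
has rank $D+1$, take its form $\psi$, take $\tau=\rho_k$, and choose $h$ to
maximize $\psi(x_h)$. In both cases $\psi(x_h)\approx\tau$. As
$\varphi_i(x_h)\lesssim\pi_i$, condition~\eqref{e:tie} holds for every $i$, and $G$
is lowered.

Finally let $y=\rho_ke_k$, where $\rho_k$ has rank at most $D$. Let $I$ be the set
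of indices $i$ for which $\pi_i$ has larger rank than $\rho_k$. Coordinates outside
$I$ are settled in the first way, so assume $I\ne\emptyset$. Suppose that some $h$
satisfies $\varphi_j(v_h)>0$ and
\[
\varphi_i(v_h)/\varphi_j(v_h)\le\pi_i/\pi_j\qquad\text{for all }i\in I.
\]
Then~\eqref{e:tie}, with $\psi=\varphi_j$ and $\tau=\pi_j$, settles the remaining
coordinates of $x_h$.

Otherwise, for each $h$ there are $i\in I$ and a constant $c>0$ with
\[
\varphi_j(x_h)\lesssim\pi_i/c\le\pi_j .
\]
To see this, bisect the two sides of a violated inequality, or take $c$ large if
$\varphi_j(v_h)=0$. Let $\rho'$ be the largest of these functions $\pi_i/c$. Then
$0\le\varphi_j(p)\lesssim\rho'$. Since
$\zeta_j\lesssim\pi_j\approx\rho_k|\varphi_j(e_k)|$, we can use (X) to make
$\varphi_j/\varphi_j(e_k)$ the $k$th coordinate of $Z$. Then replace the $k$th side
by $\rho'/|\varphi_j(e_k)|\lesssim\rho_k$. The new box is anchored and controls
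$p$, and its $k$th side has larger rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lists}]
Use the coordinates of the box in Lemma~\ref{l:anchor}, with anchors $a_k$ and with
signs chosen so that $q_k\ge0$. Let $I=\{k:q_k>0\}$, and let $O$ be the set of
nonnegative vectors supported on $I$. The cone
\[
\sigma'=\{y\in\sigma\cap O:\ Cy-y_ka_k\in\sigma\text{ for all }k\in I\}
\]
is column-constant, contains $q$, and has boundedly many nonzero generators $w_h$.
For $y\in\sigma'$ we have $y_k|\ell_k|\lesssim y_k\ell(a_k)\lesssim\ell(y)$. Since
$P=L^*$, there is $\eta>0$ depending only on $D$ such that
\begin{equation}\label{e:margin}
y\in\sigma',\quad|z_k-y_k|\le\eta y_k\text{ for all }k
\quad\Longrightarrow\quad z\in P.
\end{equation}

For each $h$, let $k(h)$ minimize $q_k/w_{hk}$ over the indices with $w_{hk}>0$.
For $z\in O$ positive on $I$, and $k\in I$, put
\[
\tau_h(z)=z_{k(h)}/w_{h,k(h)},\qquad R_{hk}(z)=\tau_h(z)\,w_{hk}/z_k .
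\]
Then $R_{hk}(q)\in[0,1]$, and $q=\sum\alpha_h\tau_h(q)w_h$ with $\alpha_h\in[0,1]$.
Divide $[0,1]$ into boundedly many short closed intervals, and split so that each
$R_{hk}(q)$ lies in a constant one. Let $U$ be the set of $z$ for which all
$R_{hk}(z)$ lie in these same intervals. For $z\in U$, the point
$y=\sum\alpha_h\tau_h(z)w_h$ belongs to $\sigma'$, and
\[
y_k/z_k-1=\sum_h\alpha_h\bigl(R_{hk}(z)-R_{hk}(q)\bigr)\qquad(k\in I).
\]
If the intervals are short enough,~\eqref{e:margin} gives $U\subset P$.

The set $U$ contains $q$ and is defined by inequalities $z_i/z_j\le\beta_{ij}$,
$i,j\in I$, with column-constant bounds. Replace any infinite bound by a constant
larger than all values of $q_i/q_j$. Bisect $q_i/q_j$ and $\beta_{ij}$ to obtain
constants $c_{ij}$. The constant cone
\[
\{z\in O:\ z_i\le c_{ij}z_j\text{ for all }i,j\in I\}
\]
contains $q$ and lies in $U\cup\{0\}\subset P$. It has boundedly many generators,
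and each of them lies in a $V$-cone. So it lies in the cone of a bounded subset of
$V$. By Carath\'eodory's theorem and one last split, $q$ lies in a constant
$V$-cone $\Delta$.

It remains to bound the running time. There are boundedly many stages, and at each
stage the blocks partition $\Omega$. The work consists of sorting, taking row
maxima, searching the bounded subsets of a column for Fact~\ref{f:box}, and solving
linear systems in fixed dimension. In particular, once the signs of the $\ell_k$
are fixed, finding a witness in (E) is a system of $O(n)$ linear inequalities in at
most $D$ unknowns. All of this takes $n^{O(1)}$ operations.
\end{proof}

\section{Extension to non-polyhedral functions}\label{s:ext}
The same structure serves PLQ functions that are built from polyhedral ones, such
as Moreau envelopes. With $e\in\operatorname{int}K$ we have $K=\{g_K\le0\}$. So
Proposition~\ref{p:eval} gives a \emph{separation routine}: after $O(\log N)$ sign
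tests it either accepts $q\in K$, or returns a valid inequality that $q$ violates
and that depends only on the outcomes of the tests. We combine it with the
multidimensional search of Norton, Plotkin and Tardos~\cite{NPT92}.

\begin{proposition}
Let a bounded number of polyhedral functions $f_i$ of size at most $N$ be
preprocessed separately, each in $O(N^{1+\delta})$ time. Given affine maps $M_i$
and a convex quadratic $Q$ in a bounded number of variables, the value
$\inf_z\,[Q(z)+\sum_if_i(M_iz)]$ is computed in $(\log N)^{O(1)}$ time.
\end{proposition}
\begin{proof}
Using epigraphs, we must minimize a convex quadratic $F$ over a polyhedron
$X\subset\R^k$ that has a separation routine. By induction on $k$, we find
$(\log N)^{O(1)}$ valid inequalities that define a relaxation $X'$ with the same
infimum. Such relaxations are solved by brute force. For $k=0$ one call suffices.

For $k>0$, start with $X'=\R^k$ and $v=+\infty$, and simulate the routine. At a
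nonconstant test $h$, solve the problem in $\{h=0\}$, add the resulting inequalities
to $X'$, and lower $v$ to the infimum found if that is smaller. The convex set
$W=\{z\in X':F(z)<v\}$ misses $\{h=0\}$. If $W$ is empty, then
$\inf_{X'}F\ge v\ge\inf_XF$ and we stop. Otherwise answer the test with the sign of
$h$ on $W$.

At the end, the routine behaves identically on all of $W$. If it accepts, then
$W\subset X$ and the infima agree. If it returns an inequality, adding this
inequality makes $W$ empty.
\end{proof}

The proposition evaluates $f+Q$, the Moreau envelopes of $f$, sums and infimal
convolutions of boundedly many $f_i$, and the conjugates of all these functions. By
the first equivalence in Fact~\ref{f:eps}, which holds for every proper function,
membership in the graphs of their $\epsilon$-subdifferentials is decided in
polylogarithmic time. None of these functions has to be constructed.

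\section{Conclusion and future work}\label{s:conc}
For polyhedral functions, logarithmic access to the graph of the
$\epsilon$-subdifferential is possible in every fixed dimension and for arbitrary
real data, after almost linear preprocessing. Convexity is used to discard the
queries that fall in an inner cone, and Theorem~\ref{t:lists} sends every other
query to a bounded number of much smaller subproblems.

The results do not cover all convex PLQ functions, because a curved piece of a graph
cannot be covered by finitely many simplices inside the epigraph. We also do not
know whether the support function of $\partial_\epsilon f(x)$ can be evaluated in
$O(\log N)$ time, or whether $N^\delta$ can be replaced by a power of $\log N$.
Finally, the constants in Section~\ref{s:lists} grow very fast with $d$, and the
algorithms have not been implemented. A simpler construction of the lists would be
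the first step toward practical code.

\end{document}
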